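# Locally optimal confidence bands for variance functions that may vanish

Claude

*Autonomous unpublished manuscript*

A confidence band with finite-sample coverage is constructed for the variance function in nonparametric regression. The design is arbitrary, in any fixed dimension, and the variance may vanish. The mean and variance lie in known Hölder balls of any orders, and the standardised errors are independent and sub-Gaussian with bounded densities. For every design and every variance function in the ball of half the radius, the width at each point is within a factor $C\log n$ of a pointwise benchmark, up to a polynomially small term. The benchmark is the shortest interval of level $1-n^{-C}$ under normal errors that is tailored to a slight enlargement of that variance function. For random designs with densities bounded above and below, the optimal width is found up to $n^{o(1)}$ at flat points of the variance and at isolated zeros of order greater than half the dimension. At a zero of order $\kappa$, intervals valid given the design can attain the known-mean rate if and only if the mean has smoothness at least $\kappa/2$.

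**Keywords:** convex duality; heteroscedasticity; infeasible estimator; irregular design; local minimaxity; variance function

**AMS Subject Classification:** 62G08; 62G15; 62C20

## 1. Introduction

A recurring question about the variance function of a regression model is how much is lost by not knowing the mean. Hall and Carroll [1] and Fan and Yao [2] gave conditions under which nothing is lost to first order. Minimax rates for rough means were found by Wang et al. [3] and Cai et al. [4] on regular grids, and by Shen et al. [5] for univariate random designs. For a constant variance and a multivariate random design, Dobriban et al. [6] and Aronow and Lopatto [7] recently obtained a rate that depends on two spatial scales. Each type of design has required its own estimator and its own lower bound.

Song and Yang [8] constructed simultaneous confidence bands around a spline estimator that behaves like the infeasible estimator based on the true errors. Related bands appear in [9–11]. This theory is asymptotic, and it assumes a regular design and a variance bounded away from zero. The examples of [8] already strain these assumptions. The motorcycle data have tied, unevenly spaced design points and very little noise at early times, and one of the simulated variance functions has a zero. Global rates say little in such cases, since they can exceed the local variance by orders of magnitude.

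In this paper, we remove both assumptions. We observe

$$Y_i=m(x_i)+V^{1/2}(x_i)\,\xi_i,\qquad 1\le i\le n, \tag{1}$$

where $x_1,\dots,x_n\in[0,1]^d$ are arbitrary, with ties allowed, and $V=\sigma^2\ge0$. Under the smoothness and error assumptions of Section 2, one band is shown to be nearly optimal for each design, at each point, and locally in $V$. To our knowledge, no such result was available even for positive $V$.

The answer to the opening question changes when the variance can be small. Let $m$ and $V$ have smoothness $\alpha$ and $\beta$. The familiar condition for the known-mean rate is $\alpha\ge\beta d/(4\beta+2d)$, which always holds if $\alpha\ge d/4$. For a random design, keeping that rate at flat points down to zero variance requires $\alpha\ge\beta/2$.

Several ideas are borrowed. Convex duality for confidence intervals goes back to Donoho [12], and benchmarks at a single function to Cai and Low [13]. Selection by pairwise tests is due to Le Cam and Birgé, see [14]. Juditsky and Nemirovski designed quadratic tests by convex optimisation [15], and used semidefinite relaxations with Gaussian priors to prove near-optimality of linear estimators [16]. Hiding variance in a random mean is the device of [3,5], and our Lemma A.5 uses corrected pair differences as in [6,7]. Faster rates near zeros are known in density estimation [17], and our flatness condition is modelled on [18]. The main new step is to show that two kinds of quadratic test suffice: when both fail, their dual solutions combine into a pair of priors at Kullback–Leibler distance $O(\log n)$, whatever the design.

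Section 2 states the results. Section 3 decomposes the quadratic statistics on which the band rests, and Section 4 defines the band. Section 5 gives two examples. The proofs of the theorems are in the Appendix.

## 2. Main results

For $s>0$ and a function $f$ on $\mathbb R^d$, let $T_zf$ be its Taylor polynomial at $z$ of degree $\lceil s\rceil-1$. We use the Hölder norm

$$\|f\|_s=\max_{|j|<s}\ \sup_{z\ne z'}\ \max\left\{|D^jf(z)|,\ \frac{|D^j(T_zf-T_{z'}f)(z)|}{|z-z'|^{s-|j|}}\right\}. \tag{2}$$

The positive constants $\alpha,\beta,L,M,K$ below are known.

(A1) The mean belongs to $\mathcal M=\{m:\|m\|_\alpha\le L\}$.

(A2) The variance belongs to $\mathcal V=\{V:V\ge0\text{ on }\mathbb R^d,\ \|V\|_\beta\le M\}$.

(A3) The $\xi_i$ are independent with mean 0 and variance 1. They have densities bounded by $K$, and $Ee^{s\xi_i}\le e^{K^2s^2/2}$ for all real $s$. Their laws are unknown and may differ.

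Fix $b\ge\beta+1$, as large as desired, and let $\eta=n^{-b}$ be a numerical tolerance. Constants $c,C,n_0$ depend only on $d,b$ and the constants in the stated assumptions. In particular, they do not depend on the design points. The band $[\hat V_L,\hat V_U]$ is defined in Section 4, and its width is $\hat w=\hat V_U-\hat V_L$.

**THEOREM 2.1** *Under Assumptions* (A1)–(A3), *for every $n\ge2$ and every design,*

$$P\{\hat V_L(x)\le V(x)\le\hat V_U(x),\ \forall x\in[0,1]^d\}\ge1-1/n .$$

We compare the band with intervals that need to work at one point only, and only for normal errors. For the given design and $V_*\in\mathcal V$, let $\lambda(x,V_*,\gamma)$ be the infimum of all $w$ for which some interval $I=I(Y_1,\dots,Y_n)$ satisfies, under standard normal errors,

$$\inf_{m\in\mathcal M,\,V\in\mathcal V}P_{m,V}\{V(x)\in I\}\ge1-\gamma,\qquad \inf_{m\in\mathcal M}P_{m,V_*}\{|I|\le w\}\ge\tfrac12 . \tag{3}$$

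The interval may be designed for $V_*$ and may be arbitrarily long at every other variance function. Define also

$$u_x(z)=\eta+\frac{|z-x|^\beta}{(1+|z-x|^2)^{\beta/2}},\qquad V_x=V+\frac{u_x}{\log n}.$$

Thus $\|V_x-V\|_\beta\le C/\log n$, and the Taylor polynomials of $V_x$ and $V$ at $x$ differ only by the constant $\eta/\log n$.

**THEOREM 2.2** *Assume* (A1)–(A3), *$\|V\|_\beta\le M/2$ and $n\ge n_0$. For every design, with probability at least $1-1/n$, the following hold for all $x\in[0,1]^d$.*

(a) *Without further conditions,*

$$\hat w(x)\le C(\log n)\,\lambda(x,V_x,n^{-C})+C\eta .$$

(b) *If $\beta\le2$, then*

$$\min\{\hat w(x),V(x)\}\le C(\log n)^2\lambda(x,V_x,0.1)+C\eta .$$

(c) *If $\inf V\ge v_0>0$, then, with constants depending also on $v_0$,*

$$\hat w(x)\le C(\log n)\,\lambda(x,V,0.1)+C\eta .$$

The Bonferroni-type level in (a) is necessary. Section 5.1 shows that no honest band satisfies (a) with $n^{-1/8}$ in place of $n^{-C}$, or (b) without the minimum. We do not know whether the logarithmic factors can be reduced.

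To obtain explicit widths we add the following assumption.

(A4) The design points are i.i.d., independent of the errors, with a density on $[0,1]^d$ bounded above and away from zero.

Fix a constant $H\ge1$. Call $V$ *flat at $x$* if

$$V(x)/H-H|z-x|^\beta\le V(z)\le HV(x)+H|z-x|^\beta\quad\text{for all }z .$$

For suitable $H$, this holds wherever $V(x)\ge v_0>0$. When $\beta\le2$ it holds for every $V\in\mathcal V$ at every point, because

$$0\le V(z+y)\le V(z+y)+V(z-y)\le2V(z)+2M|y|^\beta . \tag{4}$$

Call $x$ a *zero of order $\kappa$* if $|z-x|^\kappa/H\le V(z)\le H|z-x|^\kappa$ for $|z-x|\le1/H$.

Put $a=\min(\alpha,1)$ and

$$\pi(t)=\min\{1,\ n^{\alpha/a}t^{d/(2a)}\}.$$

Roughly, $\pi(t)$ is the fraction of the sample in which the mean cannot imitate extra noise of variance $t$. Let $w_\kappa(v)$ be the solution $t$ of

$$n\,t^{d/\kappa}\,\pi(t)\min(1,t/v)^2=1, \tag{5}$$

where $t/0=\infty$. The left side is a minimum of four increasing powers of $t$. Hence, with $\delta=d/\kappa+d/(2a)$,

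$$w_\kappa(v)=\max\left\{n^{-\kappa/d},\ \Big(\frac{v^2}{n}\Big)^{\frac{\kappa}{2\kappa+d}},\ n^{-\frac{1+\alpha/a}{\delta}},\ \Big(\frac{v^2}{n^{1+\alpha/a}}\Big)^{\frac1{2+\delta}}\right\}. \tag{6}$$

**THEOREM 2.3** *Assume* (A1)–(A4) *and $\|V\|_\beta\le M/2$. Put $w(x)=w_\beta(V(x))$ if $V$ is flat at $x$. Put $w(x)=w_\kappa(0)$ if $x$ is a zero of fixed order $\kappa\in(d/2,\beta]$.*

(a) *For $n\ge n_0$, with probability at least $1-2/n$, we have $\hat w(x)\le(\log n)^Cw(x)$ at all such points.*

(b) *For each $\epsilon>0$, the probability over the design that $\lambda(x,V,0.1)\ge n^{-\epsilon}w(x)$ tends to one, uniformly in such pairs $(V,x)$. If $\alpha\le1$ or $\pi(w(x))=1$, the bound also holds for large $n$ when the probabilities in* (3) *are averaged over the design.*

*If $m$ is known, both statements hold with $\pi\equiv1$, that is, with only the first two terms of* (6).

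Since $\pi(t)=1$ exactly when $t\ge n^{-2\alpha/d}$, comparing the terms of (6) gives the following.

**COROLLARY 2.4** *In the setting of Theorem* 2.3, *if $\alpha\ge\beta/2$, the band attains the known-mean rate up to logarithms at all flat points, however small $V(x)$ is. It does so at a zero of order $\kappa$ if $\alpha\ge\kappa/2$. If the relevant inequality fails, then at a flat zero, or a zero of order $\kappa$, every interval valid given the design loses a power of $n$ in the sense of* (3).

For $v=1$ and $d=1$, the rate $w_\beta(v)$ is that of [5]. For $v=1$ and $\alpha>1$, the last term of (6) tends to the rate $n^{-2(\alpha+1)/(d+4)}$ of [6,7] as $\kappa\to\infty$. In that regime our lower bound is conditional on the design, so it does not imply the unconditional bound of [7].

## 3. Error decomposition

Write $\mathbf Y=(Y_i)$, $\mathbf m=(m(x_i))$, $\boldsymbol\xi=(\xi_i)$ and $D_f=\operatorname{diag}\{f(x_i)\}$. For a symmetric matrix $A$,

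$$\mathbf Y^{\mathrm T}A\mathbf Y-\operatorname{tr}(AD_V)=\mathrm I+\mathrm{II}+\mathrm{III}, \tag{7}$$

in which

$$\mathrm I=\operatorname{tr}(A\mathbf m\mathbf m^{\mathrm T}),\qquad \mathrm{II}=2\mathbf m^{\mathrm T}AD_V^{1/2}\boldsymbol\xi,\qquad \mathrm{III}=\boldsymbol\xi^{\mathrm T}D_V^{1/2}AD_V^{1/2}\boldsymbol\xi-\operatorname{tr}(AD_V).$$

Both the bias I and the variance of II are linear in $\mathbf m\mathbf m^{\mathrm T}$. We therefore place this matrix in a convex set.

A *field* of order $s$ on a finite set $F$ is a family $(T_z)_{z\in F}$ of polynomials of degree less than $s$. Its norm is given by (2), with $T_z$ in place of $T_zf$, with $D^jT_z(z)$ in place of $D^jf(z)$, and with $z,z'\in F$.

Fields of order $\alpha$ on the design form a space of dimension $O(n)$. Their norm is the largest absolute value of $O(n^2)$ linear forms $\mathbf b_k$. Let $\Pi$ map a field to its vector of values at $x_1,\dots,x_n$, and set

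$$\mathcal K=\{\Pi\Theta\Pi^{\mathrm T}:\ \Theta\succeq0,\ \mathbf b_k^{\mathrm T}\Theta\mathbf b_k\le L^2\text{ for all }k\}.$$

This set is convex and compact, and it contains $\mathbf m\mathbf m^{\mathrm T}$ for every $m\in\mathcal M$.

Let $\ell\asymp\log n$ be as specified in Section 4. If $D_V\preceq W$ for a diagonal $W$, Lemma A.1 bounds $|\mathrm{II}+\mathrm{III}|$ with high probability by $\psi_W(A,\mathbf m\mathbf m^{\mathrm T})$, where

$$\psi_W(A,\Gamma)=C_0\left\{\sqrt\ell\,\|W^{1/2}AW^{1/2}\|_F+\ell\,\|W^{1/2}AW^{1/2}\|_{\rm op}+\sqrt\ell\,\|W^{1/2}A\Gamma^{1/2}\|_F\right\}. \tag{8}$$

The last norm equals $\{\operatorname{tr}(AWA\Gamma)\}^{1/2}$, so $\psi_W$ is convex in $A$ and concave in $\Gamma$. This is what permits a minimax argument.

Tests based on (8) detect moderate changes of variance spread over many directions. Near a zero, the evidence may instead be a very large ratio of variances in a few directions. A second test, based on the lower tail of $\mathbf Y^{\mathrm T}A\mathbf Y$, covers this case.

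## 4. Implementation

The constants $c_0,C_0$ are those of Lemma A.1.

*Step 1.* Choose a grid in $[0,1]^d$ with at most $n^C$ points. It should be so fine that every $x$ has a grid point $x^\circ$ with $|x-x^\circ|^\beta\le\eta$ and $|V(x)-V(x^\circ)|\le\eta$ for all $V\in\mathcal V$.

At a grid point $x$, say that a polynomial $P$ of degree less than $\beta$ *matches* a function or field if their derivatives at $x$ of all orders $|j|<\beta$ differ by at most $\eta$. The *candidates* at $x$ are those $P$ that have all $D^jP(x)\in\eta\mathbb Z$ and match some member of $\mathcal V$. Let $\mathcal N\le n^C$ count the triples $(x,P,P')$ formed by a grid point and an ordered pair of its candidates. Put $\ell=\log(16n\mathcal N)$.

*Step 2.* For each candidate $P$, consider the fields of order $\beta$ on $\{x_1,\dots,x_n,x\}$ that have norm at most $M$ and are matched by $P$. Their value vectors form a polytope $\mathcal V_P\subset\mathbb R^n$. Define

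$$\mathcal S_P=\{\operatorname{diag}(\mathbf v)+\Gamma:\mathbf v\in\mathcal V_P,\ \Gamma\in\mathcal K\},$$

$$U_P=\operatorname{diag}\Big(\eta+\max_{\mathbf v\in\mathcal V_P}v_i\Big),\qquad \Lambda_P=\operatorname{diag}\Big\{\Big(\min_{\mathbf v\in\mathcal V_P}v_i\Big)_+\Big\}.$$

*Step 3.* For each triple, put $W=U_P+U_{P'}$ and look for a symmetric $A$ with $\|A\|_F\le1$ and

$$\min_{\Sigma'\in\mathcal S_{P'}}\operatorname{tr}(A\Sigma')-\max_{\Sigma\in\mathcal S_P}\operatorname{tr}(A\Sigma)>2\max_{\Gamma\in\mathcal K}\psi_W(A,\Gamma). \tag{9}$$

If there is one, fix it. Discard $P$ if $\mathbf Y^{\mathrm T}A\mathbf Y$ exceeds the midpoint of the minimum and the maximum on the left, and discard $P'$ otherwise.

*Step 4.* For each triple, put $\tau(A)=C_0[\max_{\Gamma\in\mathcal K}\operatorname{tr}\{A(U_P+\Gamma)\}+\ell]$. Look for $A$ with $0\preceq A\preceq U_P^{-1}$ and

$$c_0\log\det(I+A\Lambda_{P'})-\tau(A)/2>\ell . \tag{10}$$

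If there is one, fix it. Discard $P$ if $\mathbf Y^{\mathrm T}A\mathbf Y>\tau(A)$, and discard $P'$ otherwise.

*Step 5.* Over the candidates at $x^\circ$ that were never discarded, set

$$\hat V_L(x)=\min_PP(x^\circ)-2\eta,\qquad \hat V_U(x)=\max_PP(x^\circ)+2\eta .$$

If no candidate remains, report $[0,M]$.

All matrices $A$ are chosen without using the responses. Steps 3 and 4 consist of polynomially many convex programs of polynomial size. The degree is large, and we make no claim of practical speed.

## 5. Examples

### 5.1. *Replicated observations*

Let $d=1$ and $n$ be even, and take two observations at each $z_j=2j/n$, $1\le j\le n/2$. Let the errors be normal, $m=0$ and $v=n^{-\beta-1}$. Here and below, $\phi$ is a smooth function with $0\le\phi\le1$ and $\phi(0)=1$ that vanishes outside the unit ball. For $\theta\in\{0,1\}^{n/2}$ put

$$V^\theta(z)=v+(\sqrt n-1)\,v\sum_j\theta_j\,\phi\{n(z-z_j)\}.$$

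Then $\|V^\theta\|_\beta=O(n^{-1/2})$. The difference of the two responses at $z_j$ yields an exact $\chi^2_1$ interval for any mean. When $\theta_j=0$, the benchmark $\lambda(z_j,(V^\theta)_{z_j},\gamma)$ is therefore at most $Cv/\gamma^2$.

Now take any band with simultaneous coverage at least $0.9$, and let $\theta$ be uniform. Given the data, the $\theta_j$ are independent. Each equals 1 with probability at least $1/(1+\sqrt n)$, because the likelihood ratio of $\theta_j=1$ to $\theta_j=0$ is at least $n^{-1/2}$. If the band omits the value $\sqrt n\,v$ at more than $n/8$ of the $z_j$, its conditional coverage is thus $o(1)$.

With probability tending to one, more than $n/8$ of the $\theta_j$ vanish. So for large $n$ there is a $\theta$ under which, with probability at least $0.8$, the band contains both $v$ and $\sqrt n\,v$ at some $z_j$ with $\theta_j=0$. Its width there is at least $cn^{1/4}$ times the benchmark with $\gamma=n^{-1/8}$. This proves the claims made after Theorem 2.2.

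### 5.2. *Zeros of the variance*

Let $d=1$, $\beta\ge2$, and assume (A4). At an ordinary double zero, the known-mean width is $n^{-2+o(1)}$. With an unknown mean of smoothness $\alpha<1$, it becomes $n^{-4\alpha/(\alpha+1)+o(1)}$. A mean with $\alpha=1/2$ thus leaves the rate unchanged where $V$ is of order one, but costs a factor $n^{2/3}$ at the zero.

Model II of [8], with its heteroscedasticity parameter equal to 1, has $V(x)\propto\{1+\sin(10x)\}^4$. This has a zero of order 8 at $3\pi/20$, which is flat if $\beta\le8$. By Corollary 2.4, the known-mean rate is available there, given the design, exactly when $\alpha\ge\min(\beta,8)/2$. For $\alpha=1$ and $\beta=4$, the optimal width is $n^{-8/3+o(1)}$, against $n^{-4+o(1)}$ for a known mean.

## Appendix

We use four published results.

- The Hanson–Wright inequality [19]. Under (A3), for symmetric $B$ and $y>0$, we have $|\boldsymbol\xi^{\mathrm T}B\boldsymbol\xi-\operatorname{tr}B|\le C(\sqrt y\|B\|_F+y\|B\|_{\rm op})$ with probability at least $1-2e^{-y}$.
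- The projection bound [20, Theorem 1.1]. The orthogonal projection of $\boldsymbol\xi$ on any $k$-dimensional subspace has density at most $(CK)^k$.
- Whitney's theorem [21, Chapter VI, Theorem 4]. A linear operator extends each field of order $s$ to a function on $\mathbb R^d$ with the prescribed Taylor polynomials. It increases the norm by at most a factor depending on $s$ and $d$.
- The minimax theorem [22]. For a continuous concave–convex function on a product of compact convex sets, the maximum and the minimum may be interchanged.

**LEMMA A.1** *Assume* (A3). *There are $c_0,C_0>0$, depending only on $K$, such that the following hold for every diagonal $W\succeq D_V$ with $W\succ0$.*

(i) *For symmetric $A$, with probability at least $1-4e^{-\ell}$,*

$$|\mathbf Y^{\mathrm T}A\mathbf Y-\operatorname{tr}\{A(D_V+\mathbf m\mathbf m^{\mathrm T})\}|\le\psi_W(A,\mathbf m\mathbf m^{\mathrm T}).$$

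(ii) *If $0\preceq A\preceq W^{-1}$, then $\mathbf Y^{\mathrm T}A\mathbf Y\le C_0[\operatorname{tr}\{A(W+\mathbf m\mathbf m^{\mathrm T})\}+\ell]$ with the same probability.*

(iii) *If $A\succeq0$, then $E\exp(-\mathbf Y^{\mathrm T}A\mathbf Y/2)\le3\det(I+AD_V)^{-c_0}$.*

*Proof* In (7), apply the sub-Gaussian tail bound to II and the Hanson–Wright inequality to III. Since $D_V^{1/2}W^{-1/2}$ is a contraction, (i) follows.

Under the condition of (ii), the squares of the three norms in (8) are at most $\operatorname{tr}(AW)$, $1$ and $\mathbf m^{\mathrm T}A\mathbf m$. So (ii) follows after enlarging $C_0$.

For (iii), write $\mathbf Y^{\mathrm T}A\mathbf Y=|B\boldsymbol\xi+\mathbf h|^2$ with $B=A^{1/2}D_V^{1/2}$. By the singular value decomposition, this equals $\sum_j(s_j\mathbf o_j^{\mathrm T}\boldsymbol\xi+h_j')^2$ with orthonormal $\mathbf o_j$. Split the sum as $X_1+X_2$, according to whether $s_j>s_0$ or $s_j\le s_0$. For a large constant $s_0$, the projection bound gives

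$$Ee^{-X_1/2}\le\prod_{s_j>s_0}\frac{CK\sqrt{2\pi}}{s_j}\le\prod_{s_j>s_0}(1+s_j^2)^{-1/4}.$$

The two tail bounds used for (i) give $|X_2-EX_2|\le C(\sqrt{yEX_2}+y)$ with probability at least $1-4e^{-y}$. Taking $y=cEX_2$ with $c$ small yields

$$Ee^{-X_2/2}\le5e^{-cEX_2}\le5\prod_{s_j\le s_0}(1+s_j^2)^{-c}.$$

The expectation in (iii) is at most each of these bounds, hence at most their geometric mean. Finally, $\prod_j(1+s_j^2)=\det(I+AD_V)$. ■

*Proof of Theorem* 2.1 At each grid point, fix a candidate matching $V$ and call it true. For a true candidate $P$,

$$D_V+\mathbf m\mathbf m^{\mathrm T}\in\mathcal S_P,\qquad \Lambda_P\preceq D_V\preceq U_P .$$

By Lemma A.1(i) and (9), a test in Step 3 discards a true candidate, in either position of the pair, with probability at most $4e^{-\ell}$. In Step 4, Lemma A.1(ii) gives the same bound for the first position. For the second position, Lemma A.1(iii), Markov's inequality and (10) give the bound $3e^{-\ell}$.

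Let $\Omega$ be the event that no true candidate is discarded. Then $P(\Omega^c)\le16\mathcal Ne^{-\ell}=1/n$, and the band covers $V$ on $\Omega$. ■

**LEMMA A.2** *For $\Gamma\in\mathcal K$ and $t>0$, there is a random function $m$ with $\mathbf m\sim N(0,t\Gamma)$ and $P(m\notin\mathcal M)\le Cn^2e^{-c/t}$. Consequently, for every $\mathbf e\in\mathbb R^n$,*

$$\mathbf e^{\mathrm T}\Gamma\mathbf e\le C\ell\sup_{m\in\mathcal M}(\mathbf e^{\mathrm T}\mathbf m)^2. \tag{A.1}$$

*Proof* Write $\Gamma=\Pi\Theta\Pi^{\mathrm T}$, draw a field from $N(0,t\Theta)$, and extend it by Whitney's theorem. Each of the $O(n^2)$ forms $\mathbf b_k$ has variance at most $tL^2$, so a union bound gives the first claim.

For $t$ a small multiple of $1/\ell$, it follows that a $N(0,t\,\mathbf e^{\mathrm T}\Gamma\mathbf e)$ variable is bounded in absolute value by $\sup_{\mathcal M}|\mathbf e^{\mathrm T}\mathbf m|$ with probability at least $1/2$. This gives (A.1). ■

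**LEMMA A.3** *Let $V^0,V^1\in\mathcal V$, and let $m^0,m^1$ be random functions, independent of the errors, with $P(m^k\notin\mathcal M)\le p$. Let $Q_k$ be the law of the data under $(m^k,V^k)$ with normal errors. If $\lambda(x,V^0,\gamma)<|V^1(x)-V^0(x)|$, then some event $\mathcal B$ satisfies*

$$Q_0(\mathcal B)\ge\tfrac12-\gamma-p,\qquad Q_1(\mathcal B)\le\gamma+p .$$

*Proof* Take $I$ satisfying (3) for $V_*=V^0$ and some $w<|V^1(x)-V^0(x)|$. Let $\mathcal B=\{|I|\le w,\ V^0(x)\in I\}$. On $\mathcal B$ the interval misses $V^1(x)$, so both bounds follow from (3). ■

The next lemma turns the width of the band into a perturbation of $V$ that is hard to detect.

**LEMMA A.4** *There is a constant $C_1\ge1$ with the following property. On $\Omega$, for each $x$, there are $V'\in\mathcal V$, a function $g$, matrices $\Gamma_0,\dots,\Gamma_3\in\mathcal K$, and diagonal matrices $W\succ0$, $U\succ0$, $\Lambda\succeq0$ such that, with $u=u_x$,*

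$$\|g\|_\beta\le C_1,\qquad |g-(V'-V)|\le C_1u\ \text{ on }\mathbb R^d,\qquad \hat w(x)\le2|g(x)|+C_1\eta, \tag{A.2}$$

$$W\preceq D_{V+V'+C_1u},\qquad U\preceq D_{V+C_1u},\qquad \Lambda\succeq D_{V'-C_1u}, \tag{A.3}$$

$$\operatorname{tr}\{A(D_g+\Gamma_1-\Gamma_0)\}\le2\psi_W(A,\Gamma_2)\quad\text{for all symmetric }A. \tag{A.4}$$

*Moreover, the eigenvalues $\nu_1\ge\dots\ge\nu_n$ of $(U+\Gamma_3)^{-1}\Lambda$ satisfy*

$$\sum_{\nu_j>C_1}\log(1+\nu_j)\le C_1\ell . \tag{A.5}$$

*Proof* Let $P$ be the true candidate at $x^\circ$. Let $P'$ be a surviving candidate that maximises $|P'(x^\circ)-P(x^\circ)|$, and let $V'\in\mathcal V$ be matched by $P'$. Put $W=U_P+U_{P'}$, $U=U_P$ and $\Lambda=\Lambda_{P'}$. Both candidates survive, so neither (9) nor (10) has a solution for this pair.

The function $\operatorname{tr}\{A(\Sigma'-\Sigma)\}-2\psi_W(A,\Gamma)$ is concave in $A$ and convex in $(\Sigma,\Sigma',\Gamma)$. By the minimax theorem and the failure of (9), a single triple $(\Sigma,\Sigma',\Gamma_2)$ makes it nonpositive whenever $\|A\|_F\le1$. By homogeneity, it is nonpositive for all symmetric $A$.

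Write $\Sigma=D_{f_0}+\Gamma_0$ and $\Sigma'=D_{f_1}+\Gamma_1$, where $f_0,f_1$ are Whitney extensions of the underlying fields. Then $g=f_1-f_0$ satisfies (A.4) and $\|g\|_\beta\le C$.

Two functions of norm at most $C$ that are matched by the same candidate differ by at most $Cu_{x^\circ}$ everywhere. This follows from Taylor's formula when $|z-x^\circ|\le1$, and from boundedness otherwise. Also $u_{x^\circ}\le Cu_x$, by the choice of grid. These facts give (A.3) and the middle part of (A.2). The last part follows from $u_x(x)=\eta$ and

$$\hat w(x)\le2|P'(x^\circ)-P(x^\circ)|+4\eta\le2|V'(x)-V(x)|+12\eta .$$

Next, $\log\det(I+A\Lambda)=\log\det(I+\Lambda^{1/2}A\Lambda^{1/2})$ is concave in $A$. By the minimax theorem and the failure of (10), there is $\Gamma_3\in\mathcal K$ such that, with $R=U+\Gamma_3$,

$$\log\det(I+A\Lambda)\le C'\{\operatorname{tr}(AR)+\ell\}\quad\text{whenever }0\preceq A\preceq U^{-1}.$$

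Let $J$ be the spectral projection of $R^{-1/2}\Lambda R^{-1/2}$ for the eigenvalues above $e^{2C'}$, and let $k$ be its rank. The matrix $A=R^{-1/2}JR^{-1/2}$ satisfies $0\preceq A\preceq R^{-1}\preceq U^{-1}$. Hence

$$\sum_{j\le k}\log(1+\nu_j)\le C'(k+\ell).$$

The left side is at least $2C'k$, so it is at most $2C'\ell$. This proves (A.5). ■

In the next two proofs we work on $\Omega$ and fix the objects of Lemma A.4. Given a function $V^0$ and $t>0$, put $\Gamma_*=\Gamma_0+\Gamma_1+\Gamma_2+\Gamma_3$ and

$$V^1=V^0+tg,\qquad \Sigma_k=D_{V^k}+t(\Gamma_k+\Gamma_*),\quad k=0,1 .$$

Since $(\Gamma_k+\Gamma_*)/5\in\mathcal K$, Lemma A.2 realises $Q_k=N(0,\Sigma_k)$ in the form required by Lemma A.3, with $p=Cn^2e^{-c/t}$. We also have $\Sigma_1-\Sigma_0=t(D_g+\Gamma_1-\Gamma_0)$.

Suppose that $S\succ0$ satisfies $S\succeq sW$ and $S\succeq t\Gamma_2$ for some $s>0$. Put $Z=S^{-1/2}(\Sigma_1-\Sigma_0)S^{-1/2}$, and take $A=S^{-1/2}ZS^{-1/2}$ in (A.4). The matrices $(sW)^{1/2}S^{-1/2}$ and $(t\Gamma_2)^{1/2}S^{-1/2}$ are contractions, so

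$$\|Z\|_F^2\le2C_0\left\{\frac ts\Big(\sqrt\ell\,\|Z\|_F+\ell\|Z\|_{\rm op}\Big)+\sqrt{\frac{t\ell}s}\,\|Z\|_F\right\}. \tag{A.6}$$

*Proof of Theorem* 2.2(a) Take $V^0=V_x$ and $t=c_*/\log n$, where $c_*\le1/(2C_1)$ is chosen below. For large $n$, both $V^k$ have norm at most $M$. By (A.2),

$$V^1\ge(1-t)V+tV'+\frac{u}{2\log n}\ge\frac{V^0}2 .$$

Thus $V^0,V^1\in\mathcal V$. Combining this display with (A.2) and (A.3) gives

$$\Sigma_0+\Sigma_1\succeq tW,\qquad \Sigma_0\succeq t(U+\Gamma_3),\qquad \tfrac12\Sigma_0\preceq\Sigma_1\preceq2\Sigma_0+t\Lambda . \tag{A.7}$$

The last inequality uses $D_g\preceq\Lambda+2C_1D_u$ and $2C_1tu\le V^0$.

Let $\mu_1\ge\dots\ge\mu_n$ be the eigenvalues of $\Sigma_0^{-1}\Sigma_1$. By (A.7) and the Courant–Fischer formula,

$$1/2\le\mu_j\le2+\nu_j .$$

Apply (A.6) with $S=\Sigma_0+\Sigma_1$ and $s=t$. The eigenvalues of $Z$ are $(\mu_j-1)/(\mu_j+1)$, so $\|Z\|_{\rm op}\le1$. It follows that

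$$\sum_j\Big(\frac{\mu_j-1}{\mu_j+1}\Big)^2=\|Z\|_F^2\le C\ell . \tag{A.8}$$

Now

$$2\,\mathrm{KL}(Q_0\|Q_1)=\sum_j(\mu_j^{-1}-1+\log\mu_j).$$

If $\nu_j\le C_1$, then $\mu_j\in[1/2,2+C_1]$, and the $j$th term is at most a constant times the corresponding term of (A.8). Otherwise it is at most $1+\log(2+\nu_j)\le C\log(1+\nu_j)$. By (A.5) and (A.8),

$$\mathrm{KL}(Q_0\|Q_1)\le C_2\log n,$$

where $C_2$ does not depend on $c_*$.

Put $\gamma=n^{-4C_2-1}$, and choose $c_*$ so small that $p\le\gamma$. Suppose that $\lambda(x,V_x,\gamma)<t|g(x)|$. Lemma A.3 then gives an event with $Q_0(\mathcal B)\ge1/4$ and $Q_1(\mathcal B)\le2\gamma$. By data processing,

$$\mathrm{KL}(Q_0\|Q_1)\ge\tfrac14\log\{1/(2\gamma)\}-\log2,$$

which exceeds $C_2\log n$ for large $n$. Therefore $|g(x)|\le\lambda(x,V_x,\gamma)/t$, and (A.2) completes the proof. ■

*Proof of Theorem* 2.2(b) *and* (c) Let $V^0=V_x$ for (b) and $V^0=V$ for (c). Suppose that $s\in(0,1]$ satisfies

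$$s(V+V'+C_1u)\le V^0\quad\text{on }\mathbb R^d. \tag{A.9}$$

Take $t=c_*s/\ell$. By (A.2), $|tg|\le V^0/2$, so $V^0,V^1\in\mathcal V$ for large $n$. Inequality (A.6) with $S=\Sigma_0$ gives $\|Z\|_F\le C(c_*+\sqrt{c_*})$.

We use the standard bound

$$\|N(0,S)-N(0,S')\|_{\rm TV}\le C\|S^{-1/2}(S'-S)S^{-1/2}\|_F . \tag{A.10}$$

It follows from Pinsker's inequality when the norm on the right is at most $1/2$, and is trivial otherwise. For small $c_*$, we obtain $\|Q_0-Q_1\|_{\rm TV}\le1/5$ and $p\le1/n$. For large $n$ this excludes the event of Lemma A.3 with $\gamma=0.1$. Hence

$$\lambda(x,V^0,0.1)\ge c_*s|g(x)|/\ell . \tag{A.11}$$

For (c), condition (A.9) holds with $s$ a constant depending on $v_0$.

For (b), we may assume $V(x)>0$ and $g(x)\ne0$. By (4), boundedness and (A.2),

$$V+V'+C_1u\le C\{V(x)+|g(x)|+u\},\qquad V_x\ge c\{V(x)+u\}/\log n .$$

Thus (A.9) holds with $s=c\min\{1,V(x)/|g(x)|\}/\log n$. In both cases, (A.11) and (A.2) give the claim. ■

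We turn to random designs. Put $\rho=n^{-1/d}$. All cubes have sides parallel to the axes.

**LEMMA A.5** *Under* (A4), *for $n\ge n_0$, the following holds with probability at least $1-1/n$. For every $t>0$ and every cube $Q\subset[0,1]^d$ with $n|Q|\pi(t)\ge C\log n$, there are $N\ge cn|Q|\pi(t)$ unit vectors $\mathbf e_k$, with disjoint supports in $\{i:x_i\in Q\}$, such that $\mathbf e_k^{\mathrm T}\Gamma\mathbf e_k\le C\ell t$ for all $\Gamma\in\mathcal K$.*

*Proof* The design density is bounded below. So, outside an event of exponentially small probability, the sample can be coupled to contain a homogeneous Poisson process of intensity $cn$. Divide $[0,1]^d$ into cells of side $1/\lceil1/\rho\rceil$, and rescale each cell to the unit cube.

Let $q$ be the dimension of the space of polynomials of degree less than $\alpha$. Fix small disjoint balls $B_0,\dots,B_q$ in the unit cube. Choose them so that interpolation by these polynomials, at one point from each of $B_1,\dots,B_q$, is always unique and uniformly bounded.

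For $\varpi\in(0,1]$, call a cell *good* if each of $B_1,\dots,B_q$ contains a Poisson point and $B_0$ contains two Poisson points $z,z'$ with $|z-z'|\le\varpi^{1/d}$. Cells are good independently, with probability at least $c\varpi$.

In a good cell, let $\mathcal I$ be the interpolation operator, and consider the contrast

$$(m-\mathcal Im)(z)-(m-\mathcal Im)(z').$$

Its coefficient vector has norm at least 1, and it annihilates polynomials of degree less than $\alpha$. We may therefore replace $m$ by its Taylor remainder in the cell. In rescaled coordinates, that remainder has supremum and $a$-Hölder constant at most $C\rho^\alpha$. The contrast is thus at most $C\rho^\alpha\varpi^{a/d}$ in absolute value.

Given $t$, take $\varpi\in(\pi(t)/2,\pi(t)]$ to be a power of $1/2$. Then $\rho^{2\alpha}\varpi^{2a/d}\le t$, and (A.1) gives the required bound for the normalised contrast.

Only $O(\log n)$ values of $\varpi$ occur. Each cube in the statement contains a cubical block of at least $cn|Q|$ cells, and there are polynomially many such blocks. Chernoff's bound and a union bound finish the proof. ■

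*Proof of Theorem* 2.3(a) Work on $\Omega$ and on the event of Lemma A.5, and take $g$ from Lemma A.4. Put $\kappa=\beta$ in the flat case, and set

$$v=V(x),\qquad t=w(x),\qquad r=\ell^{2/d}t^{1/\kappa}.$$

Then $r\to0$, $\eta\le t$, and (5) gives $nr^d\pi(t)=\ell^2\max(1,v/t)^2$. Let $Q\subset[0,1]^d$ be a cube of side $r$ containing $x$, and let $G=\sup_Q|g|$. In both cases, $\sup_QV\le C(v+r^\kappa)$.

If $G\le C'r^\kappa$ for a large constant $C'$, the claim follows from (A.2). Otherwise, since $r^\beta\le r^\kappa$, the function $g$ is within $G/10$ of $T_xg$ on $Q$. By Markov's inequality for polynomials, there is a subcube of side $cr$ on which $g$ has constant sign and $|g|\ge G/4$.

Take the vectors of Lemma A.5 in this subcube, so that $N\ge c\ell^2\max(1,v/t)^2$. Insert $A=\pm\sum_k\mathbf e_k\mathbf e_k^{\mathrm T}$ in (A.4), with the sign of $g$. By (A.2) and (A.3), the entries of $W$ at points of $Q$ are at most $\bar W=C(v+G)$. Hence

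$$N(G/4-C\ell t)\le C\Big(\sqrt{\ell N}\,\bar W+\ell\bar W+\sqrt{\ell\,\bar W N\ell t}\Big).$$

Dividing by $N$ and using $\ell\le N$, we get

$$G\le C\ell t+C\sqrt{\ell/N}\,(v+G).$$

Since $\sqrt{\ell/N}\le C\ell^{-1/2}\min(1,t/v)$, this gives $G\le C\ell t$ for large $n$. Now use (A.2). ■

*Proof of Theorem* 2.3(b) Again put $\kappa=\beta$ in the flat case. Write $v=V(x)$, $w=w(x)$, $t=n^{-\epsilon}w$, and

$$g(z)=t\,\phi^2\{(z-x)/r\},\qquad r=Ct^{1/\beta}.$$

For $C$ and $n$ large, $V+g\in\mathcal V$. Let $q=g/(V+g)$, with $0/0=0$. Then $q\le\min(1,t/V)$, and $q$ vanishes outside the ball of radius $r$ about $x$.

In the flat case, either $t\ge cv$ or $V\ge v/(2H)$ on that ball. Hence $\int q^2\le Ct^{d/\beta}\min(1,t/v)^2$. At a zero of order $\kappa>d/2$, direct integration gives $\int q^2\le Ct^{d/\kappa}$. In both cases (5) yields

$$n\,\pi(w)\int q^2\le Cn^{-\epsilon d/\kappa}. \tag{A.12}$$

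We apply Lemma A.3 with $V^0=V$, $V^1=V+g$, $m^1=0$, and a centred Gaussian $m^0$ that vanishes at each design point where $g=0$. Given the design, let $\Sigma_0$ and $\Sigma_1=D_{V+g}$ be the covariances of the data. Delete the coordinates where $V+g=0$, which are zero under both laws, and put

$$\Delta=\|\Sigma_1^{-1/2}(\Sigma_1-\Sigma_0)\Sigma_1^{-1/2}\|_F .$$

We shall choose $m^0$ so that $P(m^0\notin\mathcal M)\to0$ and, for every $\epsilon'>0$ and large $n$,

$$E\Delta^2\le n^{1+\epsilon'}\pi(w)\int q^2 . \tag{A.13}$$

Then (A.12) gives $E\Delta^2\to0$. By (A.10) and Lemma A.3, $\lambda(x,V,0.1)\ge g(x)=t$ with probability tending to one.

*Case 1: $\pi(w)=1$.* Take $m^0=0$. Then $\Delta^2=\sum_iq^2(x_i)$, and (A.13) holds.

*Case 2: $\pi(w)<1$ and $\alpha\le1$.* Here $n^{-\beta/d}\le w<n^{-2\alpha/d}$, so $\beta>2\alpha$. Put $h=(t\log^2n)^{1/(2\alpha)}$, which is at most $r$ for large $n$. Take a smooth, compactly supported $\chi$ with $\sum_{k\in\mathbb Z^d}\chi^2(z-k)=1$. With independent standard normal $\zeta_k$, set

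$$m^0(z)=\sqrt t\,\phi\{(z-x)/r\}\sum_k\zeta_k\,\chi(z/h-k).$$

Only polynomially many $k$ contribute. Thus $\|m^0\|_\alpha\le C\sqrt t\,h^{-\alpha}\sqrt{\log n}\to0$ with probability tending to one.

The matrices $\Sigma_0$ and $\Sigma_1$ have the same diagonal. An off-diagonal entry of $\Sigma_0$ is at most $\{g(x_i)g(x_j)\}^{1/2}$ in absolute value, and it vanishes unless $|x_i-x_j|\le Ch$. Therefore

$$\Delta^2\le\sum_{i\ne j}q(x_i)q(x_j)\,1\{|x_i-x_j|\le Ch\},\qquad E\Delta^2\le Cn^2h^d\int q^2 .$$

Since $nh^d\le(\log n)^C\pi(w)$, (A.13) follows.

*Case 3: $\pi(w)<1$ and $\alpha>1$.* With products taken over the $j\ne i$ for which $|x_j-x_i|<\rho$, define

$$\phi_i(z)=\phi\Big(\frac{z-x_i}\rho\Big)\prod_j\frac{(z-x_j)^{\mathrm T}(x_i-x_j)}{|x_i-x_j|^2},\qquad R_i=\prod_j\frac{C\rho}{|x_i-x_j|}.$$

Then $\phi_i(x_j)=1\{i=j\}$ for all $j$. Rescaling by $\rho$ and using the product rule gives $\|\phi_i\|_\alpha\le C\rho^{-\alpha}R_i$.

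Call $i$ *hidden* if $\sqrt t\,\|\phi_i\|_\alpha\le(\log n)^{-2}$. With independent standard normal $\zeta_i$, put

$$m^0=\sum_{i\text{ hidden}}g^{1/2}(x_i)\,\zeta_i\,\phi_i .$$

With probability tending to one, no point lies in more than $C\log n$ of the supports, and $\max_i|\zeta_i|\le C\sqrt{\log n}$. Each expression in (2) involves at most two points, so on this event $\|m^0\|_\alpha\le C/\sqrt{\log n}$.

Now $\Delta^2$ is the sum of $q^2(x_i)$ over the indices that are not hidden. For $0<s<d$, independence of the design points gives

$$E(R_i^s\mid x_i)\le\Big\{1+C\int_{|z|<\rho}(C\rho/|z|)^s\,dz\Big\}^{n-1}\le C_s .$$

Since $\sqrt t\,\rho^{-\alpha}\le\pi(w)^{1/d}$, Markov's inequality yields

$$P(i\text{ is not hidden}\mid x_i)\le C_s(\log n)^{2s}\pi(w)^{s/d}.$$

By (5), $\pi(w)\ge1/n$. Taking $s$ close to $d$ proves (A.13).

In Cases 1 and 2, the prior does not depend on the design. The joint laws of the design and the responses are then at total variation distance at most $CE\Delta\to0$. Applying Lemma A.3 to these joint laws proves the unconditional statement.

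Finally, if $m$ is known, subtract it and take $\mathcal M=\{0\}$ and $\mathcal K=\{0\}$. Lemma A.5 then holds with $\pi\equiv1$, the proof of (a) is unchanged, and Case 1 proves (b). ■
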